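\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Robust Learning with Random Features under Misspecification:\\ Optimal Rates without Moments and the Limits of Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
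Kernel ridge regression with random features (KRR-RF) attains the minimax rate $n^{-2r/(2r+\gamma)}$ when $2r+\gamma>\alpha_0$ and the noise has three moments. Here $r$, $\gamma$ and $\alpha_0$ are the source, capacity and embedding indices. For heavier noise, the usual remedy is a robust loss. We show that this remedy can fail as soon as $2r<\alpha_0$, and we give one that does not. First, we find the exact worst-case exponent of kernel median regression. It is optimal for $2r\ge\alpha_0$, strictly smaller for $2r<\alpha_0$, and zero for $2r\le\alpha_0/(2+\alpha_0)$. Second, for $2r<\alpha_0$ we construct a kernel on which every convex loss, with every regularization parameter, misses the minimax rate by a power of $n$ under Student noise of infinite variance. Third, we propose a spectrally filtered random feature estimator of a conditional quantile or center of symmetry. It attains the minimax rate on the whole range $2r+\gamma>\alpha_0$ with no moment assumption. It uses the feature budget of KRR-RF, has the same cost up to logarithmic factors, and needs a sample size only polylogarithmic in the inverse failure probability.
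\end{abstract}

\noindent\textit{Keywords:} Random Features; Misspecified Models; Quantile Regression; Heavy Tails; Spectral Filtering.

\section{Introduction}
In nonparametric regression we observe $n$ independent copies $(x_i,y_i)$ of a pair with $y=f_\rho(x)+\varepsilon$, and we wish to recover $f_\rho$ in $L^2(\rho_X)$, where $\rho_X$ is the law of $x$. Kernel ridge regression (KRR) does this by penalized least squares in a reproducing kernel Hilbert space (RKHS) $\cH$. Under a source condition of order $r$ and a capacity condition of order $\gamma$, the best possible squared error is of order $n^{-2r/(2r+\gamma)}$ \citep{cdv}. Random features \citep{rr07} replace the kernel by one of rank $M$, and keep this rate at a lower cost \citep{rr17}.

The model is misspecified when $r<1/2$, since $f_\rho$ may then lie outside $\cH$. In this case the embedding index $\alpha_0$ of $\cH$ also matters \citep{fs,zhang}. \citet{wang} proved that KRR-RF is optimal whenever $2r+\gamma>\alpha_0$, even if the noise has only three moments. The sample size required there is polynomial in $1/\delta$, where $\delta$ is the failure probability.

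Least squares breaks down for noise such as the Cauchy law. The standard response is to keep the penalty and use the quantile or Huber loss. \citet[Section 5.3]{wang} points out that matching lower bounds are missing for such methods, so that their optimality is unclear. In fact, robustness and misspecification pull in opposite directions. When $2r<\alpha_0$, the assumptions allow an unbounded target whose $L^2$ mass sits in tall, narrow spikes. The observations on a spike look like outliers, and a robust loss is designed to discount them. This raises two questions.

\emph{First, are robust kernel methods optimal under misspecification, and if not, what is their exact rate? Second, can the optimal rate be reached without any moment of the noise, on the whole range $2r+\gamma>\alpha_0$ and at the cost of KRR-RF?}

We answer both. Table~\ref{tab} shows the resulting rates, and our contributions are as follows.
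\begin{itemize}
\item \textbf{Optimal Rates without Moments.} We propose spectrally filtered regression with random features (SFR-RF). Its squared error is $O(n^{-2r/(2r+\gamma)}+n^{-1}\log(1/\delta))$ for all $2r+\gamma>\alpha_0$ (Theorem~\ref{thm:main}). The noise may be asymmetric and heteroscedastic, and the target may be unbounded.
\item \textbf{Limits of Convex Losses.} We prove upper and lower bounds with matching exponents for kernel median regression (Theorem~\ref{thm:exact}). We then show that no convex loss closes the gap to the minimax rate when the noise has infinite variance (Theorem~\ref{thm:convex}). Lipschitz losses have an excess bias even for Sobolev kernels (Proposition~\ref{prop:sob}), which gives a counterexample to a rate stated by \citet{wf}.
\item \textbf{Analytical Techniques.} Large errors caused by noise carry little of the feature covariance in any direction, whereas a missed spike carries most of it in some direction. SFR-RF uses this spectral test, which goes back to \citet{ckmy}, only on the part of each residual that exceeds a fixed threshold. The mistakes of the test are then proportional to the current estimation error, and they contract away.
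\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case squared error $n^{-a/(2r+\gamma)}$ for $r\le 1/2$, $\alpha_0<1$ and $2r+\gamma>\alpha_0$. The entries are the values of $a$. Those for kernel median regression use the best $\lambda$ and hold up to $n^{o(1)}$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Range & Kernel median regression & SFR-RF and minimax\\
\midrule
$2r\ge\alpha_0$ & $2r$ & $2r$\\
$\alpha_0/(2+\alpha_0)<2r<\alpha_0$ & $2r-(\alpha_0-2r)/(1+\alpha_0)$ & $2r$\\
$2r\le\alpha_0/(2+\alpha_0)$ & $0$ & $2r$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.} Section~\ref{sec:pre} fixes the model and Section~\ref{sec:est} defines the estimators. Section~\ref{sec:main} states the assumptions and results, and Section~\ref{sec:comp} discusses earlier work. All proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Model Setup}
The input space $\mathcal X\subset\R^d$ is compact, and $\|\cdot\|_\rho$ denotes the norm of $L^2(\rho_X)$. Since $y$ need not have a mean, we identify $f_\rho$ through a convex $1$-Lipschitz loss $\ell$. With $\varepsilon=y-f_\rho(x)$, the function
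\[
m_x(u)=\E[\ell(\varepsilon+u)-\ell(\varepsilon)\mid x]
\]
is always finite, and we require it to be minimal at $u=0$. For the check loss $\ell(u)=u(q-\one\{u<0\})$, the target is the conditional $q$-quantile. For an even loss and symmetric noise it is the center of symmetry, which is the conditional mean whenever that exists. We write $\chi$ for the right derivative of $\ell$.

\subsection{RKHS and its Interpolation Space}
Let $K$ be a Mercer kernel on $\mathcal X$ with RKHS $\cH$. Its integral operator $L_K$ on $L^2(\rho_X)$ is assumed injective, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenfunctions $e_j$. For $s\ge0$, the interpolation space $[\cH]^s$ is the range of $L_K^{s/2}$, with norm $\|L_K^{-s/2}f\|_\rho$. Thus $[\cH]^0=L^2(\rho_X)$ and $[\cH]^1=\cH$.

\section{Robust Regression with Random Features}\label{sec:est}
\subsection{Kernel M-Regression (KMR)}
Suppose that $K(x,x')=\E_w[\psi(x,w)\psi(x',w)]$. Given independent draws $w_1,\dots,w_M$ with $M\ge2$, put $\phi(x)=M^{-1/2}(\psi(x,w_j))_{j\le M}$ and $\phi_i=\phi(x_i)$. The KMR estimator is $\widetilde f_\lambda=\langle\phi(\cdot),\widetilde\theta\rangle$, where
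\begin{equation}\label{eq:kmr}
\widetilde\theta=\argmin_\theta\ \frac1n\sum_{i=1}^n\ell\bigl(y_i-\langle\phi_i,\theta\rangle\bigr)+\frac\lambda2\|\theta\|^2 .
\end{equation}
The \emph{exact} estimator is the case $\phi(x)=K(\cdot,x)$, $\theta\in\cH$. Kernel quantile regression and kernel Huber regression have this form. Kernel median regression is the case $\ell(u)=|u|$.

\subsection{Spectrally Filtered Regression with Random Features (SFR-RF)}
Define
\[
G=\frac1n\sum_{i=1}^n\phi_i\phi_i^\top+\lambda I,\qquad z_i=\frac{G^{-1/2}\phi_i}{\sqrt n},\qquad Z_S=\sum_{i\in S}z_iz_i^\top\preceq I .
\]
The operator norm $\|Z_S\|$ is the largest share of the regularized covariance that the observations in $S$ carry in any direction. The following routine starts from a set of suspected outliers and releases some of them until this share is small.

\medskip\noindent\textbf{Filter}$(a_1,\dots,a_n)$, for $a_i\ge0$. Set $c_i=a_i$, $S=\{i:c_i>0\}$ and $k=\lceil\log_2M\rceil$. While $\|Z_S\|>1/8$, repeat the steps below. Then return $S$.
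\begin{enumerate}
\item Compute $s_i=z_i^\top Z_S^kz_i/\Tr(Z_S^k)$ for $i\in S$.
\item Find the least $t\ge0$ with $\sum_{i\in S}s_i\one\{c_i>ts_i\}\le1/32$.
\item Replace $c_i$ by $(c_i-ts_i)_+$ for $i\in S$, and replace $S$ by $\{i:c_i>0\}$.
\end{enumerate}

\noindent\textbf{SFR-RF.} The parameters are a threshold $\tau$, a gain $A$, a step size $\nu$ and a number of steps $T$. Let $\soft_\tau(u)=\sign(u)(|u|-\tau)_+$ and $\theta_0=0$. For $t=0,\dots,T-1$, compute
\begin{gather}
u_i=y_i-\langle\phi_i,\theta_t\rangle,\qquad b_i=\soft_\tau(u_i),\qquad S=\mathrm{Filter}(b_1^2,\dots,b_n^2),\notag\\
v_i=A\chi(u_i)+b_i\one\{i\notin S\},\qquad
\theta_{t+1}=\theta_t+\nu G^{-1}\Bigl(\frac1n\sum_{i=1}^nv_i\phi_i-\lambda\theta_t\Bigr).\label{eq:sfr}
\end{gather}
The output is $\widehat f_\lambda=\langle\phi(\cdot),\theta_T\rangle$.

Every observation contributes the bounded score $A\chi(u_i)$. Released observations also contribute their excess residual $b_i$, which lets the fit climb a spike. Each update averages $\theta_t$ with the KRR-RF fit to the responses $\langle\phi_i,\theta_t\rangle+v_i$.

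\section{Main Results}\label{sec:main}
\subsection{Assumptions}
Assumptions~\ref{a1}--\ref{a5} are those of \citet{wang}.

\begin{assumption}[Bounded features]\label{a1}
The map $\psi$ is continuous and $|\psi|\le\kappa$.
\end{assumption}
\begin{assumption}[Source condition]\label{a2}
$\|f_\rho\|_{[\cH]^{2r}}\le R$ for some $r\in(0,1]$.
\end{assumption}
\begin{assumption}[Capacity condition]\label{a3}
$\mathcal N(\lambda):=\Tr((L_K+\lambda I)^{-1}L_K)\le Q^2\lambda^{-\gamma}$ for all $\lambda>0$, where $\gamma\in(0,1]$.
\end{assumption}
\begin{assumption}[Embedding condition]\label{a4}
The embedding index $\alpha_0$ is the infimum of those $\alpha\in[\gamma,1]$ for which $\sum_j\mu_j^\alpha e_j^2$ is essentially bounded, that is, for which $[\cH]^\alpha\hookrightarrow L^\infty$.
\end{assumption}
\begin{assumption}[Compatibility condition]\label{a5}
$\sup_w\|(L_K+\lambda I)^{-1/2}\psi(\cdot,w)\|_\rho^2\le F_0\lambda^{-\zeta}$ for all $\lambda>0$, where $\zeta\in[0,1]$.
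\end{assumption}

Assumption~\ref{a5} always holds with $\zeta=1$. We call $\alpha$ \emph{admissible} if $\alpha=1$, or if $\alpha_0<\alpha<1$ and $\alpha+\zeta\ne1$. An admissible $\alpha<2r+\gamma$ exists whenever $2r+\gamma>\alpha_0$.

\begin{assumption}[Moment-free noise condition]\label{a6}
Let $H(u)=\min\{u^2,|u|\}$. There are constants $c_-,c_+>0$ and $\tau\ge1$ such that, for almost all $x$ and all $u\in\R$,
\[
c_-H(u)\le m_x(u)\le c_+u^2,\qquad \PP(|\varepsilon|>\tau\mid x)\le 1/100 .
\]
\end{assumption}

The second condition only fixes a scale, and any noise independent of $x$ satisfies it for some $\tau$. The first follows by integrating $m_x'(u)=\E[\chi(\varepsilon+u)\mid x]$ in two standard cases. For the check loss, it holds if $\varepsilon$ has conditional $q$-quantile zero and a conditional density that is uniformly bounded above, and uniformly bounded below near zero. For the Huber loss with threshold $2\tau$, scaled to be $1$-Lipschitz, it holds for every conditionally symmetric noise that meets the second condition.

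\subsection{Learning Rates of SFR-RF without Moment Conditions}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a6} hold with $2r+\gamma>\alpha_0$, and fix an admissible $\alpha<2r+\gamma$. Take $\lambda=n^{-1/(2r+\gamma)}$, $A=2\tau/c_-$, and a small enough step size $\nu$ depending only on $(\tau,c_-,c_+)$. There are constants $C_0,C$, independent of $n$, $M$ and $\delta\in(0,1/2)$, with the following property. If $T\ge C_0\log n$ and
\begin{equation}\label{eq:budget}
M\ge C_0\,n^{\frac{\zeta+(1+\gamma-\zeta)(2r-1)_+}{2r+\gamma}}\log\frac n\delta,\qquad
n^{1-\frac{\alpha}{2r+\gamma}}\ge C_0\log\frac M\delta,
\end{equation}
then with probability at least $1-\delta$,
\[
\|\widehat f_\lambda-f_\rho\|_\rho^2\le C\Bigl(n^{-\frac{2r}{2r+\gamma}}+\frac{\log(1/\delta)}n\Bigr).
\]
Given the vectors $\phi_i$, the estimator is computed in $O(T(nM^2+M^3)\log M)$ operations.
\end{theorem}

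The rate is minimax optimal. If $\mu_j\asymp j^{-1/\gamma}$, no estimator improves on $n^{-2r/(2r+\gamma)}$ under Gaussian noise \citep{cdv,zhang}, and Gaussian noise satisfies Assumption~\ref{a6} with the absolute loss. For benign kernels, meaning $\alpha_0=\gamma$, the theorem covers all $r\in(0,1]$.

The budget on $M$ is the one \citet{wang} requires for KRR-RF with light-tailed noise. Hence removing all moments costs nothing in the rate, the range of $r$ or the number of features. The sample-size condition is logarithmic in $1/\delta$, although neither the noise nor the target is bounded.

\subsection{Exact Learning Rates of Kernel Median Regression}
Define
\[
\beta(\alpha)=\frac{(\alpha-2r)_+}{1+\alpha}.
\]

\begin{theorem}\label{thm:exact}
\emph{(i)} Let Assumptions~\ref{a1}--\ref{a6} hold with $r\le1/2$. Fix an admissible $\alpha<2r+\gamma$ and $\delta\in(0,1/2)$, and take $\lambda=n^{-1/(2r+\gamma)}$. Consider KMR, either exact or with $M$ satisfying \eqref{eq:budget}. For all large $n$, with probability at least $1-\delta$,
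\[
\|\widetilde f_\lambda-f_\rho\|_\rho^2\le C_\delta\,n^{-\frac{2r-\beta(\alpha)}{2r+\gamma}} .
\]
\emph{(ii)} Let $0<\gamma\le\alpha_0<1$ and $0<2r<\alpha_0$. There are a kernel and a marginal with $\mu_j\asymp j^{-1/\gamma}$ that satisfy Assumptions~\ref{a1} and \ref{a3}--\ref{a5}, and a bounded noise that satisfies Assumption~\ref{a6} for $\ell(u)=|u|$, with the following property. For all large $n$ and every $\lambda>0$, there is a target with $\|f_\rho\|_{[\cH]^{2r}}\le1$ for which exact kernel median regression satisfies
\[
\|\widetilde f_\lambda-f_\rho\|_\rho^2\ge c\min\Bigl\{n^{-\frac{2r-\beta(\alpha_0)}{2r+\gamma}},\ \frac1{\log^2n}\Bigr\}
\]
with probability at least $1/2$. For $\lambda=n^{-1/(2r+\gamma)}$, the second term of the minimum can be omitted.
\end{theorem}

Letting $\alpha\downarrow\alpha_0$ in (i) gives the exponent in (ii), and hence Table~\ref{tab}. If $2r>\alpha_0$, KMR is optimal and no filter is needed. If $2r\le\alpha_0/(2+\alpha_0)$, no choice of $\lambda$ gives a polynomial rate. Strictly below this value, the worst-case error at the usual $\lambda$ tends to infinity. All of this occurs for benign kernels and bounded noise.

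\subsection{Lower Bound for All Convex Losses}
One may hope to avoid the gap by letting the loss depend on $n$, as in adaptive Huber regression. The next theorem rules this out. Its losses need not be Lipschitz, smooth or even.

\begin{theorem}\label{thm:convex}
Let $0<\gamma\le\alpha_0<1$ and $\alpha_0-\gamma<2r<\alpha_0$. Let $\varepsilon$ be independent of $x$ and follow the Student law with $p\in(0,2)$ degrees of freedom. There are a kernel and a marginal with $\mu_j\asymp j^{-1/\gamma}$ that satisfy Assumptions~\ref{a1} and \ref{a3}--\ref{a5}, and a constant $\eta>0$, with the following property. For all large $n$ there is a target with $\|f_\rho\|_{[\cH]^{2r}}\le1$ such that, for every convex $\ell:\R\to\R$ and every $\lambda>0$, exact KMR satisfies
\[
\PP\Bigl(\|\widetilde f_\lambda-f_\rho\|_\rho^2\ge n^{-\frac{2r}{2r+\gamma}+\eta}\Bigr)\ge\frac1{200}.
\]
\end{theorem}

Theorem~\ref{thm:main} applies to the same problem with the absolute loss. So SFR-RF beats every estimator of this family by a power of $n$, even if $\ell$ and $\lambda$ are chosen with knowledge of $f_\rho$.

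The kernels in the two lower bounds are built for the purpose. The transition at $2r=\alpha_0$ is also visible for the periodic Sobolev kernels, which have $\alpha_0=\gamma$.

\begin{proposition}\label{prop:sob}
Let $\rho_X$ be uniform on $[0,1]$, let $K(x,x')=\sum_{k\in\mathbb Z}(1+k^2)^{-1/(2\gamma)}e^{2\pi\mathrm ik(x-x')}$, and let $0<2r<\gamma<1$. There is a fixed $f_\rho\in[\cH]^{2r}$ such that, for any noise, any convex $1$-Lipschitz loss and any sequence $\lambda\to0$,
\[
\|\widetilde f_\lambda-f_\rho\|_\rho^2\ge\lambda^{\frac{2r}{1-r+\gamma/2}+o(1)}
\]
with probability tending to one. This holds for exact KMR, and for $M\ge\lambda^{-2}$ features satisfying Assumption~\ref{a1}.
\end{proposition}

\begin{remark}[Scope]
SFR-RF is tuned with $r$, $\gamma$ and the constants of Assumption~\ref{a6}, and we do not study adaptation to them. Under asymmetric noise it estimates the location defined by $\ell$, which need not be the mean. The lower bounds concern the penalty in \eqref{eq:kmr}, with $\ell$ and $\lambda$ not depending on the sample.
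\end{remark}

\section{Comparison with the Related Work}\label{sec:comp}
\subsection{Comparison with KRR and Random Feature Methods}
Optimal rates for KRR under an embedding condition are due to \citet{fs} for bounded targets and to \citet{zhang} for unbounded ones. \citet{mol} allowed noise with three moments in the well-specified case. The theory of KRR-RF goes back to \citet{rr17}, and \citet{wang} extended it to $2r+\gamma>\alpha_0$ by showing that random features inherit the leverage bound of the kernel. We use these estimates as they stand (Lemma~\ref{lem:rf}). All of these works concern the squared loss and require finite variance.

\subsection{Comparison with Robust Kernel Methods}
Fast rates for kernel quantile and Huber regression are known for bounded outputs \citep{sc} and for targets in $\cH$ \citep{chinot,lian}. Without boundedness, a Lipschitz loss naturally controls the error measured by $H$ instead of the squared error, as in \citet{pc}. Theorem~\ref{thm:exact} determines how much is lost in passing from one to the other.

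\citet[Theorem 3.9]{wf} state the squared $L^2$ rate $n^{-2r/(2r+\gamma)}\log^2n$ for kernel quantile regression with random features. Their statement covers $2r+\gamma\ge1$, $\lambda=n^{-1/(2r+\gamma)}$ and all sufficiently large $M$, and allows Gaussian noise. Take $\gamma=3/4$ and $r=1/4$. The stated rate is $n^{-18/45}\log^2n$, while Proposition~\ref{prop:sob} gives the lower bound $n^{-16/45-o(1)}$. That bound therefore needs a further hypothesis. By Theorem~\ref{thm:exact}(i), the condition $2r>\alpha_0$ restores the optimal rate in the misspecified case.

\subsection{Comparison with Algorithmic Robust Statistics}
The closest algorithm is that of \citet{ckmy}. They alternate least squares with a reweighting in which the discarded points must carry little covariance, and we take this constraint from them. They also show that convex losses fail when a random fraction of the responses is replaced adversarially. In that model the error cannot tend to zero at a fixed contamination level. Our filter acts only on excess residuals and is paired with a bounded score, so it leaves no such floor. Our lower bound holds for independent symmetric noise.

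\citet{dns} obtain optimal rates for linear Huber regression without moments when every function in the model is well spread, and \citet{cd} study the need for this property. Kernel classes with spikes are not well spread.

The filter itself combines known devices. Its invariant follows \citet{dkk}, with weights handled by the local-ratio method of \citet{be}. Scoring all directions at once is due to \citet{dhl}, and matrix powers are used for this purpose by \citet{dkklt}.

\appendix
\section{Random Feature Operators}
\textbf{Notation.} The constants $c,C$ may change from line to line. For $a\in\R^n$, put $\|a\|_n^2=\frac1n\sum_ia_i^2$ and $\Phi^*a=\frac1n\sum_ia_i\phi_i$. Put $\Phi\theta=(\langle\phi_i,\theta\rangle)_{i\le n}$, and
\[
\|\theta\|_G^2=\|\Phi\theta\|_n^2+\lambda\|\theta\|^2,\qquad \|\theta\|_*=\|G^{-1/2}\theta\|,\qquad h=\max_i\|z_i\|^2,\qquad N=\sum_i\|z_i\|^2 .
\]
The norms $\|\cdot\|_G$ and $\|\cdot\|_*$ are dual. For every index set $B$, the Cauchy--Schwarz inequality gives
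\begin{equation}\label{eq:cs}
\|\Phi^*(a\one_B)\|_*=\Bigl\|\frac1{\sqrt n}\sum_{i\in B}a_iz_i\Bigr\|\le\|Z_B\|^{1/2}\|a\one_B\|_n .
\end{equation}
Let $S_M\theta=\langle\phi(\cdot),\theta\rangle\in L^2(\rho_X)$, $C_M=S_M^*S_M$, $L_M=S_MS_M^*$ and $C_{M,\lambda}=C_M+\lambda I$. The population ridge solution and its residual are
\[
\theta^*=C_{M,\lambda}^{-1}S_M^*f_\rho,\qquad d_\lambda=f_\rho-S_M\theta^* .
\]
They satisfy
\begin{equation}\label{eq:ridge}
\lambda\theta^*=S_M^*d_\lambda,\qquad \|d_\lambda\|_\rho^2+\lambda\|\theta^*\|^2=\lambda\langle f_\rho,(L_M+\lambda I)^{-1}f_\rho\rangle_\rho .
\end{equation}

\begin{lemma}\label{lem:rf}
Let Assumptions~\ref{a1}--\ref{a5} hold, let $\alpha$ be admissible, and let $0<\lambda\le\min\{1,\|L_K\|\}$ and $\delta\in(0,1/2)$. Suppose that
\[
M\ge C\lambda^{-\zeta-(1+\gamma-\zeta)(2r-1)_+}\log\frac n{\lambda\delta},\qquad n\ge C\lambda^{-\alpha}\log\frac M\delta .
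\]
Then with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $L_M+\lambda I\succeq\frac12(L_K+\lambda I)$, $\ \Tr(C_{M,\lambda}^{-1}C_M)\le4\mathcal N(\lambda)$ and $\|d_\lambda\|_\rho\le C\lambda^r$;
\item[(b)] $G\succeq\frac58C_{M,\lambda}$ and $\max_i\|C_{M,\lambda}^{-1/2}\phi_i\|^2\le C\lambda^{-\alpha}$;
\item[(c)] $h\le C\lambda^{-\alpha}/n$ and $N\le C\lambda^{-\gamma}$.
\end{enumerate}
The same holds for the exact kernel if $n\ge C\lambda^{-\alpha}\log(1/(\lambda\delta))$.
\end{lemma}

\begin{proof}
Part (a) is Lemma 17 and Proposition 18 of \citet{wang}, which build on \citet{rr17}. Part (b) is Lemmas 23 and 24 of the same paper. For $\alpha=1$ it follows directly from $\|\phi_i\|\le\kappa$ and Lemma~\ref{lem:tools}(ii). For the exact kernel, (a) is immediate and (b) is proved in \citet[Section 6]{fs}.

For (c), put $X_i=\|C_{M,\lambda}^{-1/2}\phi_i\|^2$. By (b), $\|z_i\|^2\le8X_i/(5n)$, which bounds $h$. Given the features, $\E X_i=\Tr(C_{M,\lambda}^{-1}C_M)$. Lemma~\ref{lem:tools}(i), applied to $\min\{X_i,C\lambda^{-\alpha}\}$, gives $N\le C\mathcal N(\lambda)+C\lambda^{-\alpha}\log(1/\delta)/n\le C\lambda^{-\gamma}$.
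\end{proof}

\section{The Spectral Filter}
\begin{lemma}\label{lem:filter}
The filter stops after $O(\log M)$ rounds. Its output satisfies $\|Z_S\|\le1/8$ and
\[
\sum_{i\in B\setminus S}a_i\le\sum_{i\notin B}a_i\qquad\text{for every $B$ with }\|Z_B\|\le1/64 .
\]
\end{lemma}

\begin{proof}
Fix $B$ and consider one round. The number $c_i$ decreases by $\int_0^ts_i\one\{c_i>t's_i\}\,dt'$. For $t'<t$, the integrands sum to more than $1/32$. Those with $i\in B$ sum to at most $\Tr(Z_S^kZ_B)/\Tr(Z_S^k)\le1/64$. So in each round the total decrease on $B$ is at most the total decrease outside $B$. Over all rounds, the latter is at most $\sum_{i\notin B}a_i$. Each $i\in B\setminus S$ has lost all of $a_i$, and the inequality follows.

Next let $Z$ and $Z'\preceq Z$ be the matrices before and after a round, and let $(\sigma_j,q_j)$ be the eigenpairs of $Z'$. Jensen's inequality gives $q_j^\top Z^kq_j\ge(q_j^\top Zq_j)^k\ge\sigma_j^k$. With Step 2 this yields
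\[
\Tr\bigl((Z')^{k+1}\bigr)\le\Tr(Z^kZ')\le\tfrac1{32}\Tr(Z^k).
\]
Since $M^{1/(k+1)}\le2$ and $\|Z\|>1/8$, H\"older's inequality gives
\[
\Tr(Z^k)\le2\bigl(\Tr Z^{k+1}\bigr)^{k/(k+1)}\le2\Tr(Z^{k+1})/\|Z\|\le16\Tr(Z^{k+1}).
\]
So $\Tr(Z^{k+1})$ is at least halved in each round. It starts at no more than $M$ and exceeds $8^{-(k+1)}$ while the loop runs. Hence there are at most $4k+4$ rounds.
\end{proof}

\section{Fixed-Design Error of SFR-RF}
\begin{proposition}\label{prop:fixed}
Fix vectors $\phi_1,\dots,\phi_n,\theta^*\in\R^M$, a vector $d\in\R^n$ and an index set $O$. Let the $\varepsilon_i$ be independent and satisfy Assumption~\ref{a6}, with functions $m_i$. Suppose that $y_i=\langle\phi_i,\theta^*\rangle+d_i+\varepsilon_i$ for $i\notin O$. For $\delta\in(0,1/2)$, put
\[
\xi=\|d\|_n+\lambda\|\theta^*\|_*+\sqrt{\frac{N+|O|+\log(1/\delta)}n}.
\]
There are $c,C,\nu_0>0$, depending only on $(\tau,c_-,c_+)$, such that the following holds. If $h\{|O|+\log(M/\delta)\}\le c$, $A=2\tau/c_-$ and $\nu\le\nu_0$, then with probability at least $1-\delta$,
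\[
\|\theta_t-\theta^*\|_G^2\le(1-\nu/4)^t\|\theta^*\|_G^2+C\xi^2\qquad\text{for all }t\ge0 .
\]
\end{proposition}

\begin{proof}
We first define two events. On their intersection the argument is deterministic.

\medskip\noindent\textbf{Event for the outliers.} Let $B=O\cup\{i:|\varepsilon_i|>\tau\}$. The matrix $\sum_i\one\{|\varepsilon_i|>\tau\}z_iz_i^\top$ has mean at most $I/100$. Its centered summands have norm at most $h$, and their total variance is at most $hI$. By Lemma~\ref{lem:tools}(ii), its norm is at most $1/80$ with probability at least $1-\delta/2$, provided $c$ is small. Also $\|Z_O\|\le h|O|\le1/320$. Hence
\begin{equation}\label{eq:B}
\|Z_B\|\le1/64 .
\end{equation}

\noindent\textbf{Event for the loss.} Define the convex function
\begin{equation}\label{eq:F}
F(\Delta)=\frac An\sum_{i=1}^n\bigl\{\ell(\varepsilon_i+d_i+\langle\phi_i,\Delta\rangle)-\ell(\varepsilon_i+d_i)\bigr\}.
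\end{equation}
Its mean is $\bar F(\Delta)=\frac An\sum_i\{m_i(d_i+\langle\phi_i,\Delta\rangle)-m_i(d_i)\}$. Let $Y_s=\sup_{\|\Delta\|_G\le s}|F(\Delta)-\bar F(\Delta)|$. A Rademacher vector $\sigma$ has $\E\|\Phi^*\sigma\|_*^2=N/n$, so Lemma~\ref{lem:tools}(iii) gives $\E Y_s\le4As\sqrt{N/n}$. The $i$th summand of $nF$ lies in an interval of length $2A|\langle\phi_i,\Delta\rangle|$. By Lemma~\ref{lem:tools}(iv),
\[
\PP\bigl(Y_s>\E Y_s+s^2/64\bigr)\le\exp\{-ns^2/(2^{16}A^2)\}.
\]
Take $s=2^js_0$ for $j\ge0$, where $s_0=CA\sqrt{(N+\log(1/\delta))/n}$ and $C$ is large. With probability at least $1-\delta/2$, we have $Y_s\le s^2/32$ for all these $s$. Using the least such $s\ge\|\Delta\|_G$, we obtain
\begin{equation}\label{eq:unif}
|F(\Delta)-\bar F(\Delta)|\le\tfrac18\|\Delta\|_G^2+C\xi^2\qquad\text{for all }\Delta .
\end{equation}

\noindent\textbf{Error of the filter.} Fix a step $t$. Put $\Delta=\theta^*-\theta_t$, $D=\|\Delta\|_G$ and $g=d+\Phi\Delta$. Then $\|g\|_n\le D+\xi$, and $u_i=g_i+\varepsilon_i$ for $i\notin O$. Let $\bar\varepsilon_i$ be $\varepsilon_i$ clipped to $[-\tau,\tau]$, and put $b_i^\circ=\soft_\tau(g_i+\bar\varepsilon_i)$. Then
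\begin{equation}\label{eq:b}
b_i^\circ=b_i\ \ (i\notin B),\qquad |b_i^\circ|\le|g_i|,\qquad b_i^\circ g_i\ge|g_i|(|g_i|-2\tau)_+ .
\end{equation}
The first property gives $b\one_{S^c}-b^\circ=b\one_{B\setminus S}-b^\circ\one_{B\cup S}$. By \eqref{eq:B} and Lemma~\ref{lem:filter}, we have $\|b\one_{B\setminus S}\|_n\le\|b\one_{B^c}\|_n\le\|g\|_n$ and $\|Z_{B\cup S}\|\le9/64$. So \eqref{eq:cs} yields
\[
\|\Phi^*(b\one_{S^c}-b^\circ)\|_*\le\tfrac18\|g\|_n+\tfrac38\|g\|_n\le\tfrac12(D+\xi).
\]
This bound does not involve the size of the outliers.

The vector $F'=A\Phi^*(\chi(\varepsilon_i+g_i))_i$ is a subgradient of $F$ at $\Delta$. By \eqref{eq:cs}, it differs from $A\Phi^*(\chi(u_i))_i$ by at most $2A\sqrt{|O|/n}$ in $\|\cdot\|_*$. The direction $W=\Phi^*v-\lambda\theta_t$ in \eqref{eq:sfr} therefore satisfies
\begin{equation}\label{eq:W}
W=F'+\Phi^*b^\circ+\lambda\Delta+E,\qquad \|E\|_*\le\tfrac12D+C\xi ,
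\end{equation}
where $E$ also absorbs $-\lambda\theta^*$.

\medskip\noindent\textbf{Contraction.} By convexity, $F(0)=0$ and \eqref{eq:unif},
\[
\langle F',\Delta\rangle\ge F(\Delta)\ge\frac An\sum_im_i(g_i)-\tfrac18D^2-C\xi^2 .
\]
By \eqref{eq:b} and $\Phi\Delta=g-d$,
\[
\langle\Phi^*b^\circ,\Delta\rangle\ge\frac1n\sum_i|g_i|(|g_i|-2\tau)_+-\xi(D+\xi).
\]
The choice of $A$ gives $Am_i(u)\ge|u|\min\{|u|,2\tau\}$. Hence
\[
Am_i(u)+|u|(|u|-2\tau)_+\ge u^2\qquad\text{for all }u .
\]
Moreover $\|g\|_n^2+\lambda\|\Delta\|^2\ge D^2-2D\xi$. Combining these bounds with \eqref{eq:W},
\begin{equation}\label{eq:mono}
\langle W,\Delta\rangle\ge\tfrac38D^2-C\xi(D+\xi)\ge\tfrac14D^2-C\xi^2 .
\end{equation}

To bound $W$, take any $\Delta'$ with $\|\Delta'\|_G=D+\xi$. Convexity, \eqref{eq:unif} and $0\le m_i(u)\le c_+u^2$ give
\[
\langle F',\Delta'\rangle\le F(\Delta+\Delta')-F(\Delta)\le C(D+\xi)^2 .
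\]
Thus $\|F'\|_*\le C(D+\xi)$. Also $\|\Phi^*b^\circ\|_*\le D+\xi$ and $\|\lambda\Delta\|_*\le D$. So $\|W\|_*\le C_1(D+\xi)$ for a constant $C_1\ge1$. For $\nu\le\nu_0:=1/(8C_1^2)$, inequality \eqref{eq:mono} now gives
\[
\|\theta_{t+1}-\theta^*\|_G^2=D^2-2\nu\langle W,\Delta\rangle+\nu^2\|W\|_*^2\le(1-\nu/4)D^2+C\nu\xi^2 .
\]
Iterating completes the proof.
\end{proof}

\section{Proof of the Main Results}
\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
For large $C_0$, condition \eqref{eq:budget} implies the hypotheses of Lemma~\ref{lem:rf}. The residual $d_\lambda$ may be unbounded, so we treat its largest values as outliers. Put
\[
O=\Bigl\{i:d_\lambda(x_i)^2>\frac{n\|d_\lambda\|_\rho^2}{\log(1/\delta)}\Bigr\},\qquad d_i=d_\lambda(x_i)\one\{i\notin O\}.
\]
Given the features, Markov's inequality gives $\E|O|\le\log(1/\delta)$. By Lemma~\ref{lem:tools}(i), with probability at least $1-2\delta$,
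\[
|O|\le3\log(1/\delta),\qquad\|d\|_n^2\le3\|d_\lambda\|_\rho^2 .
\]
By \eqref{eq:ridge} and Lemma~\ref{lem:rf}(b),
\[
\lambda\|\theta^*\|_*\le\sqrt{8/5}\,\|C_{M,\lambda}^{-1/2}S_M^*d_\lambda\|\le\sqrt{8/5}\,\|d_\lambda\|_\rho .
\]
Now condition on the features and the inputs. Lemma~\ref{lem:rf}(c) and \eqref{eq:budget} give $h\{|O|+\log(M/\delta)\}\le C/C_0$. So Proposition~\ref{prop:fixed} applies, with
\[
\xi^2\le C\Bigl(\lambda^{2r}+\frac{\lambda^{-\gamma}+\log(1/\delta)}n\Bigr).
\]
By \eqref{eq:ridge}, $\|\theta^*\|_G^2\le(\kappa^2+1)\|f_\rho\|_\rho^2/\lambda$. Hence the transient term is at most $\lambda^{2r}$ once $T\ge C_0\log n$. Finally, Lemma~\ref{lem:rf}(b) gives
\begin{equation}\label{eq:transfer}
\|S_M\theta-f_\rho\|_\rho\le\|d_\lambda\|_\rho+\sqrt{8/5}\,\|\theta-\theta^*\|_G\qquad\text{for all }\theta.
\end{equation}
Since $\lambda^{-\gamma}/n=\lambda^{2r}$, the error bound follows after replacing $\delta$ by $\delta/4$.

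A round of the filter needs the matrix $Z_S$, its eigendecomposition, $n$ quadratic forms and one sort. This costs $O(nM^2+M^3)$, because $M\ge\log n$. Lemma~\ref{lem:filter} then gives the total cost.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(i)}
\begin{proof}
Here constants may depend on $\delta$. Write $\beta=\beta(\alpha)$ and $\mu=\lambda^{1-\beta}\ge\lambda$. We work on the events of Lemma~\ref{lem:rf} at both levels $\lambda$ and $\mu$. Put $d_i=d_\lambda(x_i)$. Since $r\le1/2$, Lemma~\ref{lem:rf}(a) bounds the second expression in \eqref{eq:ridge} by $2R^2\lambda^{2r}$. By Markov's inequality we may therefore assume $\|d\|_n^2+\lambda\|\theta^*\|^2\le C\lambda^{2r}$. Condition on the features and the inputs.

\medskip\noindent\textbf{Error measured by $H$.} Let $F$ be as in \eqref{eq:F} with $A=1$, and put
\[
J(\Delta)=F(\Delta)+\frac\lambda2\bigl(\|\theta^*-\Delta\|^2-\|\theta^*\|^2\bigr),\qquad
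V(\Delta)=\frac1n\sum_iH(\langle\phi_i,\Delta\rangle)+\lambda\|\Delta\|^2 .
\]
The vector $\widetilde\Delta=\theta^*-\widetilde\theta$ minimizes the convex function $J$, and $J(0)=0$. We have $H(a+b)\le4H(a)+4H(b)$ and $\|\theta^*-\Delta\|^2\ge\frac12\|\Delta\|^2-\|\theta^*\|^2$. So Assumption~\ref{a6} gives
\[
\E J(\Delta)\ge c_1V(\Delta)-C\lambda^{2r},\qquad c_1=\min\{c_-,1\}/4 .
\]
Let $\sigma$ be a Rademacher vector and $w=G^{-1}\Phi^*\sigma$. Then
\[
\langle\Phi^*\sigma,\Delta\rangle=\frac1n\sum_i\langle\phi_i,w\rangle\langle\phi_i,\Delta\rangle+\lambda\langle w,\Delta\rangle .
\]
Splitting the sum according to whether $|\langle\phi_i,\Delta\rangle|\le1$, we get
\[
|\langle\Phi^*\sigma,\Delta\rangle|\le\|w\|_G\sqrt{V(\Delta)}+\|\Phi w\|_\infty V(\Delta).
\]
Here $\E\|w\|_G^2=N/n\le C\lambda^{2r}$. Also $\langle\phi_i,w\rangle=\sum_j\sigma_j\langle z_i,z_j\rangle$ and $\sum_j\langle z_i,z_j\rangle^2\le h$. Thus $\E\|\Phi w\|_\infty\le\sqrt{2h\log(2n)}\to0$. By Lemma~\ref{lem:tools}(iii),
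\[
\E\sup_{V(\Delta)\le t}|J(\Delta)-\E J(\Delta)|\le C\lambda^r\sqrt t+o(1)\,t .
\]
Take $t=C_2\lambda^{2r}$ with $C_2$ large. By Markov's inequality, with probability at least $1-\delta$ we have $J>0$ on the whole set $\{V=t\}$. But $J\le0$ on the segment from $0$ to $\widetilde\Delta$, and $V$ is continuous. Hence $V(\widetilde\Delta)<t$.

\medskip\noindent\textbf{Squared error.} Put $s=\|\Phi\widetilde\Delta\|_n$. Lemma~\ref{lem:rf}(b) at level $\mu$ gives
\[
\|\Phi\widetilde\Delta\|_\infty^2\le C\mu^{-\alpha}\bigl(s^2+\mu\|\widetilde\Delta\|^2\bigr)\le C\mu^{-\alpha}(s^2+\mu t/\lambda).
\]
Since $u^2=H(u)\max\{1,|u|\}$, we obtain $s^2\le t+Ct\mu^{-\alpha/2}(s+\sqrt{\mu t/\lambda})$. Therefore
\[
s^2\le C\bigl(t+t^2\mu^{-\alpha}+\mu t/\lambda\bigr)\le C\lambda^{2r-\beta},
\]
where the last step uses $\beta(1+\alpha)\ge\alpha-2r$. Now apply \eqref{eq:transfer} and rescale $\delta$.
\end{proof}

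\subsection{Proof of Theorem~\ref{thm:exact}(ii)}
This proof and the next use a countable input space. We identify it with $\{1/j:j\ge1\}$ and add the point $0$, which has mass zero and at which all functions vanish. In both examples $K=\sum_kg_k\otimes g_k$, each point lies in the support of at most two $g_k$, and $K(x,x)\to0$ as $x\to0$. So $K$ is a Mercer kernel on a compact set. The features $\psi(x,w)=\sum_kw_kg_k(x)$, with independent random signs $w_k$, satisfy Assumption~\ref{a1}, and Assumption~\ref{a5} with $\zeta=1$. In both proofs $\lambda_b=2^{-b/\gamma}$, and $c_0$ normalizes the total mass.

\begin{proof}
\textbf{Construction.} Write $\beta=\beta(\alpha_0)$. For $b\ge1$, put
\[
P_b=c_0b^{-2},\qquad \pi_b=2^{-b}P_b,\qquad \Lambda_b=\lambda_b^{1-\beta},\qquad q_b=P_b\Lambda_b^{\alpha_0},\qquad \Gamma_b^2=\Lambda_b^{1-\alpha_0}/\lambda_b .
\]
Since $(1-\beta)(1+\alpha_0)=1+2r$, we have
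\begin{equation}\label{eq:ids}
q_b\Gamma_b^2=P_b\lambda_b^{-\beta},\qquad q_b\Gamma_b=P_b\lambda_b^r .
\end{equation}
Block $b$ consists of $2^b$ \emph{flat} points of mass $\pi_b$ and one \emph{spike} point of mass $q_b$. Write a function on this block as $\Gamma_bt$ at the spike and $t+\theta_j$ at the flat point $j$. We define $\|f\|_\cH^2$ as the sum over blocks of
\[
\lambda_b^{-1}\Bigl(P_bt^2+\pi_b\sum_j\theta_j^2\Bigr).
\]
Replacing $\theta_j$ by $t+\theta_j$ changes this expression by a factor in $[1/3,3]$. The new norm belongs to the diagonal kernel whose operator $L_0$ has eigenvalue $\lambda_b$ at the flat points and $\Lambda_b$ at the spike. So $L_0/3\preceq L_K\preceq3L_0$, and $\mu_j\asymp j^{-1/\gamma}$.

By the L\"owner--Heinz inequality, the two kernels have equivalent interpolation norms of every order in $[0,1]$. The ratios $\lambda_b^\alpha/\pi_b$ and $\Lambda_b^\alpha/q_b$ are both bounded in $b$ exactly when $\alpha>\alpha_0$. Hence the embedding index is $\alpha_0$.

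The noise is independent of $x$, with density $1$ on $[-1/2,0]$ and $1/2$ on $(0,1]$. Its median is zero. We fix large constants $m_0$ and $b_0$, and distinguish three ranges of $\lambda$.

\medskip\noindent\textbf{Case 1: $\lambda\ge\lambda_{b_0}$.} The optimality condition in \eqref{eq:kmr} gives $\|\widetilde f_\lambda\|_\cH\le\kappa/\lambda_{b_0}$. This ball is compact in $L^2(\rho_X)$. Since $r<1/2$, the unit ball of $[\cH]^{2r}$ contains a target outside $\cH$. For this target the error is at least a positive constant.

\medskip
In the other cases, choose $b>b_0$ with $\varrho:=\lambda/\lambda_b\in[1,2^{1/\gamma})$, and put $m=n\pi_b$.

\medskip\noindent\textbf{Case 2: $m\ge m_0$.} Let $f_\rho$ equal $a=\lambda_b^r/\sqrt{3P_b}$ at the flat points of block $b$, and zero elsewhere. Then $\|f_\rho\|_{[\cH]^{2r}}\le1$, and $a\le1/2$ if $b_0$ is large. For a flat point $j$, define
\[
\Theta_j(v)=\argmin_\theta\ \frac1m\sum_{i:x_i=j}|v+\varepsilon_i-\theta|+\frac\varrho2\theta^2,\qquad \bar\Theta=2^{-b}\sum_j\Theta_j .
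\]
As a function of $v$, the minimum value is a Moreau envelope. Its derivative is $\varrho\Theta_j(v)$, and $\Theta_j$ is nondecreasing and $1$-Lipschitz.

The problem \eqref{eq:kmr} separates over blocks. Let $n_b$ be the number of observations at the spike. After minimizing over the $\theta_j$, the optimality condition for the fitted value $\hat t$ of $t$ gives $\varrho P_b|\hat t-\bar\Theta(a-\hat t)|\le\Gamma_bn_b/n$. Therefore
\begin{equation}\label{eq:that}
2|\hat t|\ge\bar\Theta(a)-\frac{\Gamma_bn_b}{nP_b}.
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
\E\Theta_j(a)\ge c\max\{a,m^{-1/2}\}.
\end{equation}
Put $U(s)=m^{-1}\sum_{i:x_i=j}\sign(\varepsilon_i-s)$. For fixed $v$ and $\theta$, almost surely, $\Theta_j(v)>\theta$ if and only if $U(\theta-v)>\varrho\theta$. The variance of $U(s)$ is at most $1/m$. Its mean is $-s$ for $s\in[0,1]$ and $-2s$ for $s\in[-1/2,0]$.

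Consider any sequence with $m\to\infty$ along which $\varrho$ converges. By the central limit theorem, $\sqrt m\,\Theta_j(0)$ converges in law to
\[
\frac{X_+}{1+\varrho}-\frac{X_-}{2+\varrho},\qquad X\sim N(0,1),
\]
which has a positive mean. Also $|\Theta_j(0)|\le|U(0)|$, so $m\,\E\Theta_j(0)^2\le1$ and the means converge. Since $\varrho$ is bounded, $\E\Theta_j(a)\ge\E\Theta_j(0)\ge cm^{-1/2}$ once $m_0$ is large. This proves \eqref{eq:claim} when $a\sqrt m\le16\varrho$.

If $a\sqrt m>16\varrho$, take $\theta=a/(4\varrho)$. Then $\E U(\theta-a)-\varrho\theta\ge a$, so $\PP(\Theta_j(a)>\theta)\ge1/2$ by Chebyshev's inequality. Since $\Theta_j(a)\ge-|\Theta_j(0)|$, we get $\E\Theta_j(a)\ge a/(8\varrho)-m^{-1/2}\ge a/(16\varrho)$. This proves \eqref{eq:claim}.

By strong convexity, adding or removing one observation moves $\Theta_j$ by at most $1/m$. So replacing one observation moves $\bar\Theta(a)$ by at most $2/(nP_b)$. The Efron--Stein inequality gives $\operatorname{Var}\bar\Theta(a)\le1/(m2^bP_b)$, and $2^bP_b\to\infty$. By \eqref{eq:ids}, the last term of \eqref{eq:that} has mean $\lambda_b^r\le Ca/b$.

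For large $b_0$, the inequalities of Chebyshev and Markov now give $|\hat t|\ge c\max\{a,m^{-1/2}\}$ with probability at least $1/2$. The target vanishes at the spike, so \eqref{eq:ids} yields
\[
\|\widetilde f_\lambda-f_\rho\|_\rho^2\ge q_b\Gamma_b^2\hat t^{\,2}\ge c\,\lambda^{-\beta}\max\{\lambda^{2r},\lambda^{-\gamma}/n\}.
\]
The right side is at least $cn^{-(2r-\beta)/(2r+\gamma)}$ if $2r>\beta$, and at least $c$ otherwise. For large $n$, the choice $\lambda=n^{-1/(2r+\gamma)}$ falls in this case, which proves the last assertion of the theorem.

\medskip\noindent\textbf{Case 3: $m<m_0$.} Take $f_\rho=0$, and let $b'\le b$ be the least index with $m':=n\pi_{b'}<m_0$. For large $n$ we have $m'\ge m_0/8$, $b'\asymp\log n$ and $\varrho':=\lambda/\lambda_{b'}\le2^{1/\gamma}$.

Call a flat point of block $b'$ \emph{isolated} if it has exactly one observation and its response is at least $1/2$. The number of isolated points has mean at least $c2^{b'}\asymp n/\log^2n$, and variance at most $n$ by the Efron--Stein inequality. So with probability at least $1/2$, the isolated points have total mass at least $cP_{b'}$.

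Let $\hat t$ now refer to block $b'$, and put $c_2=\min\{1/2,\,2^{-1/\gamma}/m_0\}$. If $|\hat t|\le c_2/2$, the fit at an isolated point is $\min\{y_i,\hat t+1/(m'\varrho')\}\ge c_2/2$. If $|\hat t|>c_2/2$, the spike contributes at least $P_{b'}c_2^2/4$ to the squared error. In both cases that error is at least $cP_{b'}\ge c/\log^2n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
\begin{proof}
\textbf{Construction.} Block $b$ now consists of $2^b$ points of mass $\pi_b=c_0b^{-2}\lambda_b^{\alpha_0}$. The kernel is diagonal, with $K(x,x)=\lambda_b/\pi_b$ on block $b$. Its eigenvalues are $\lambda_b$ with multiplicity $2^b$, and its embedding index is $\alpha_0$.

Put $\lambda_*=n^{-1/(2r+\gamma)}$ and $\omega=n^{\eta_0}$, for a small $\eta_0>0$. Choose blocks $b_1,b_2$ with $\lambda_{b_1}\asymp\lambda_*/\omega$ and $\lambda_{b_2}\asymp\lambda_*\omega$, and let $m_k=n\pi_{b_k}$. For small constants $c_1,c_2>0$, define
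\[
a_1=c_1m_1^{-1/2},\qquad a_2=\omega^{3/(1-p/2)},\qquad t_0=c_2m_1^{1/p}.
\]
Since $2r+\gamma>\alpha_0$, the quantity $n\lambda_*^{\alpha_0}$ is a positive power of $n$. Also $m_2/m_1\asymp\omega^{2\alpha_0}$ and $2r<\alpha_0$. So for small $\eta_0$,
\begin{equation}\label{eq:scales}
\frac{m_2a_2}{m_1t_0}\to0,\qquad \pi_{b_2}a_2^2\lambda_{b_2}^{-2r}\to0,\qquad 2^{b_2}\pi_{b_2}a_2^2\lambda_{b_2}^{-2r}\to\infty .
\end{equation}
By the last two limits, block $b_2$ contains disjoint sets $I_+,I_-$ of equal size such that $f_\rho=a_2(\one_{I_+}-\one_{I_-})$ has $[\cH]^{2r}$-norm in $[1/2,1]$. Then $\|f_\rho\|_\rho^2\asymp\omega^{2r}\lambda_*^{2r}$.

Replacing $\ell$ by $\ell/\lambda$, we may take $\lambda=1$. At a point $x$ of block $b_k$, the value $\widetilde f(x)$ minimizes $\sum_{i:x_i=x}\ell(y_i-\theta)+m_k\theta^2/(2\lambda_{b_k})$. Hence
\begin{equation}\label{eq:oned}
\widetilde f(x)>\theta\ \Longrightarrow\ \sum_{i:x_i=x}\chi(y_i-\theta)>\frac{m_k\theta}{\lambda_{b_k}},
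\end{equation}
and the same holds with both inequalities reversed.

Say that a point $x$ of block $b_1$ \emph{fails} if $|\widetilde f(x)|\ge a_1$. Say that a point of $I_\pm$ fails if $|\widetilde f(x)-f_\rho(x)|\ge a_2/2$. Within each of these three groups, all points have the same failure probability. Suppose that it exceeds $1/100$ in some group. Then with probability at least $1/200$, a fraction at least $1/200$ of that group fails. The squared error is then at least
\[
c\,2^{b_1}\pi_{b_1}a_1^2\asymp\omega^\gamma\lambda_*^{2r}\qquad\text{or}\qquad c\,\omega^{2r}\lambda_*^{2r},
\]
and the theorem follows with any $\eta<\eta_0\min\{\gamma,2r\}$. We therefore assume that all three probabilities are at most $1/100$, and derive a contradiction. No constant below depends on $\ell$.

\medskip\noindent\textbf{A small variance forces a sublinear score.} Fix $x$ in block $b_1$, and let sums run over $\{i:x_i=x\}$. Put $s=m_1a_1/\lambda_{b_1}$. By \eqref{eq:oned}, each of the events $\sum\chi(\varepsilon_i-a_1)\ge s$ and $\sum\chi(\varepsilon_i+a_1)\le-s$ has probability at most $1/100$.

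The Student log-density has a bounded second derivative. So shifting the noise at $x$ by $\pm a_1$ changes the law of the sample by at most $Cm_1a_1^2=Cc_1^2$ in Kullback--Leibler divergence. For small $c_1$, Pinsker's inequality makes the total variation distance at most $1/100$. Hence $\PP(|\sum\chi(\varepsilon_i)|\ge s)\le4/100$.

The function $\bar\chi(t)=\chi(t)-\chi(-t)$ is odd and nondecreasing. By symmetry of the noise, $\PP(|\sum\bar\chi(\varepsilon_i)|\ge2s)\le8/100$. Given the inputs and the $|\varepsilon_i|$, this sum is a Rademacher sum with variance $\Sigma^2=\sum\bar\chi(\varepsilon_i)^2$. By the Paley--Zygmund inequality, its modulus is at least $\Sigma/2$ with conditional probability at least $3/16$. Thus
\[
\PP(\Sigma\ge4s)\le\frac8{100}\cdot\frac{16}3<\frac12 .
\]
For $1\le t\le t_0$, the number of terms with $|\varepsilon_i|\ge t$ is binomial. Its mean is at least $cm_1t^{-p}$, which is at least $1$ if $c_2$ is small. Such a binomial variable is at least half its mean with probability at least $1/2$. This event meets $\{\Sigma<4s\}$, so $\bar\chi(t)^2m_1t^{-p}\le Cs^2$. We conclude that
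\begin{equation}\label{eq:score}
|\bar\chi(t)|\le C(1+|t|)^{p/2}/\lambda_{b_1}\qquad\text{for }|t|\le t_0 .
\end{equation}

\noindent\textbf{A sublinear score misses the spikes.} Apply \eqref{eq:oned} with $\theta=a_2/2$ on $I_+$, and its reverse with $\theta=-a_2/2$ on $I_-$. The noise is symmetric and all points of block $b_2$ have the same mass. So at any fixed $x$ in this block, each of the inequalities
\[
\sum\chi(\varepsilon_i+a_2/2)>\frac{m_2a_2}{2\lambda_{b_2}},\qquad \sum\chi(-\varepsilon_i-a_2/2)<-\frac{m_2a_2}{2\lambda_{b_2}}
\]
has probability at least $0.99$. Writing $Y_i=\varepsilon_i+a_2/2$ and subtracting, we get
\begin{equation}\label{eq:contra}
\PP\Bigl(\sum\bar\chi(Y_i)>m_2a_2/\lambda_{b_2}\Bigr)\ge0.98 .
\end{equation}

Split this sum according to whether $|Y_i|\le t_0$. By \eqref{eq:score} and $\E|\varepsilon|^{p/2}<\infty$, the first part has expected modulus at most $Cm_2a_2^{p/2}/\lambda_{b_1}$. The ratio of this to $m_2a_2/\lambda_{b_2}$ is at most $C\omega^2a_2^{p/2-1}=C/\omega\to0$.

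For the second part, let $\varphi$ be the Student density. Replacing each $Y_i\one\{|Y_i|>t_0\}$ by $\varepsilon_i\one\{|\varepsilon_i|>t_0\}$ changes the law of this part, in total variation, by at most
\[
m_2\int_{|t|>t_0}|\varphi(t-a_2/2)-\varphi(t)|\,dt\le Cm_2a_2t_0^{-1-p}\le C\frac{m_2a_2}{m_1t_0}.
\]
This tends to zero by \eqref{eq:scales}. After the replacement the sum is symmetric. So the second part is nonpositive with probability at least $1/2-o(1)$. The probability in \eqref{eq:contra} is therefore at most $1/2+o(1)$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sob}}
\begin{proof}
For $l\ge1$ and $J=4^l$, let
\[
g_l(x)=\cos(4\pi Jx)\sum_{|k|<J}(1-|k|/J)e^{2\pi\mathrm ikx}.
\]
The sum is the Fej\'er kernel, so $\|g_l\|_{L^1}\le1$ and $\|g_l\|_\rho\asymp J^{1/2}$. The frequencies of $g_l$ lie in $J<|k|<3J$, and these sets are disjoint for different $l$. Put $f_\rho=\sum_ll^{-1}L_K^rg_l/\|g_l\|_\rho$, which lies in $[\cH]^{2r}$. The test function $u=L_K^{-1}g_l$ satisfies
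\[
\langle f_\rho,u\rangle_\rho\asymp l^{-1}J^{\frac{1-r}\gamma+\frac12},\qquad\|u\|_\rho\asymp J^{\frac1\gamma+\frac12},\qquad\|L_K^{1/2}u\|_\rho\asymp J^{\frac1{2\gamma}+\frac12}.
\]
The optimality condition in \eqref{eq:kmr} reads $\widetilde\theta=(n\lambda)^{-1}\sum_i\chi_i\phi_i$ with $|\chi_i|\le1$. Hence
\[
|\langle\widetilde f_\lambda,u\rangle_\rho|\le\frac1{n\lambda}\sum_i|(L_Mu)(x_i)| .
\]
The function $L_Mu$ is an average of $M$ independent terms with mean $g_l$, and $\E\|L_Mu-g_l\|_\rho^2\le\kappa^2\|L_K^{1/2}u\|_\rho^2/M$. For the exact kernel, $L_Mu=g_l$. Using $M\ge\lambda^{-2}$, we get in both cases
\[
\E|\langle\widetilde f_\lambda,u\rangle_\rho|\le\lambda^{-1}+CJ^{\frac1{2\gamma}+\frac12}.
\]
Choose the least $l$ with $J^{(1-r)/\gamma+1/2}\ge l^2/\lambda$. Since $r<1/2$ and $l\to\infty$, the last display is $o(\langle f_\rho,u\rangle_\rho)$. By Markov's inequality, with probability tending to one,
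\[
\|\widetilde f_\lambda-f_\rho\|_\rho\ge\frac{\langle f_\rho,u\rangle_\rho}{2\|u\|_\rho}\asymp l^{-1}J^{-r/\gamma}=\lambda^{\frac r{1-r+\gamma/2}+o(1)}.\qedhere
\]
\end{proof}

\section{Useful Lemmas}
\begin{lemma}\label{lem:tools}
Let $X_1,\dots,X_n$ be independent.
\begin{enumerate}
\item[(i)] If $0\le X_i\le b$, then $\sum_iX_i\le2\sum_i\E X_i+b\log(1/\delta)$ with probability at least $1-\delta$.
\item[(ii)] If the $X_i$ are centered symmetric $M\times M$ matrices with $\|X_i\|\le b$ and $\|\sum_i\E X_i^2\|\le v$, then $\PP(\|\sum_iX_i\|>t)\le2M\exp\{-t^2/(2v+2bt/3)\}$.
\item[(iii)] Let $\mathcal T\subset\R^n$ be bounded, and let each $u\mapsto\varphi_i(X_i,u)$ be $1$-Lipschitz and vanish at $0$. With independent random signs $\sigma_i$,
\[
\E\sup_{a\in\mathcal T}\Bigl|\sum_i\{\varphi_i(X_i,a_i)-\E\varphi_i(X_i,a_i)\}\Bigr|\le4\,\E\sup_{a\in\mathcal T}\Bigl|\sum_i\sigma_ia_i\Bigr| .
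\]
\item[(iv)] Let $Y=\sup_f\frac1n\sum_if_i(X_i)$ over a separable class, where $f_i$ takes values in an interval of length $b_{i,f}$. If $L^2=\sup_f\frac1n\sum_ib_{i,f}^2$, then $\PP(Y>\E Y+t)\le\exp\{-nt^2/(4L^2)\}$.
\end{enumerate}
\end{lemma}

Part (i) follows from $\E e^{X_i/b}\le\exp(2\E X_i/b)$ and Markov's inequality. Part (ii) is the matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp}. Part (iii) is symmetrization followed by the contraction principle \citep[Theorem 4.12]{lt}. Part (iv) is the functional Hoeffding inequality \citep[Theorem 3.26]{wain}.

\end{document}
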